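\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ur}{\mathbf{U}_r}
\newcommand{\Proj}{\mathbf{P}_r}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\btau}{\boldsymbol{\tau}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{The Lift \& Learn residual bound:\\ A short proof via the lifting defect}
\author{Claude}
\date{Autonomous unpublished manuscript}

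\begin{abstract}
We present a short proof of the theorem of Qian, Kramer, Peherstorfer, and Willcox that bounds the training residual of a Lift \& Learn model by a truncation error and a projection error. The proof works with the difference between the quadratic lifted model and the map that generates the training data. One application of the chain rule evaluates this difference at the snapshots, and one chain of matrix norm inequalities then gives the theorem, with no intermediate lemmas. Under the original hypotheses, the argument yields an explicit truncation constant and reduces the projection term by a factor of at least $\sqrt K$, where $K$ is the number of snapshots. Two examples show that the resulting constants can be independent of the mesh and that the bound can be attained.
\end{abstract}

\end{frontmatter}

\section{Introduction}

When a reduced model is learned by regression, a basic question is whether the chosen model form can fit the data. Operator inference~\cite{PW16} fits polynomial models to data expressed in a Proper Orthogonal Decomposition (POD) basis. For systems that are not quadratic, a lifting transformation can often supply variables in which they become so~\cite{Gu11,KW19}. The Lift \& Learn method of Qian, Kramer, Peherstorfer, and Willcox~\cite{QKPW20} combines these two ideas. Its main theoretical result~\cite[Theorem~1]{QKPW20} is that the optimal mean square training residual $\rho$ satisfies
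\begin{align}
  \rho \le \big(C_0\, n^{\frac12-p} + (C_1+C_2)\,\varepsilon\big)^2 .
  \label{eq:original}
\end{align}
Here $n$ is the number of grid points, $p$ is the order of the discretization, $\varepsilon$ is the POD projection error, $C_0$ is independent of $n$, and $C_1$ and $C_2$ are Lipschitz constants specified in \cref{eq:C1C2} below.

Several works analyze operator inference by comparison with an intrusive reduced model. For polynomial systems, the re-projection scheme of~\cite{P20} produces data that the intrusive model fits exactly. For linear systems without re-projection, the work in~\cite{RNSKFU26} writes the residual of the intrusive model as an unresolved-state term plus a discretization term. According to~\cite[Section~4.1]{QFW22}, the thesis~\cite{Q21} contains a related analysis in function space; we have not compared our argument with its text. The only proof of \cref{eq:original} known to us is the original one, which has three stages. A first lemma expands a Jacobian product entry by entry in order to compare two discrete vector fields with their continuous counterparts. A second lemma passes to projected states through a three-term splitting, with a Lipschitz estimate for each field. The residual of the intrusive model is then bounded one snapshot at a time and averaged.

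We keep two ideas from~\cite{QKPW20}: the intrusive model serves as a candidate in the minimization, and projected snapshots are treated as perturbations of exact ones. The simplification is that the two vector fields never need to be estimated separately. Only their difference, which we call the \emph{lifting defect}, enters the residual, and the chain rule gives its value at the snapshots exactly. This paper contributes:
\begin{enumerate}
  \item a proof of \cref{eq:original} that consists of one identity and one chain of inequalities, and
  \item as a by-product, the replacement of $(C_1+C_2)\varepsilon$ by $L\varepsilon/\sqrt K$, where $K$ is the number of snapshots and $L$ can always be taken to be at most $C_1+C_2$.
\end{enumerate}
The factor $1/\sqrt K$ comes from measuring the projection error in mean square, as is standard in POD error analysis~\cite{KV01}.

\Cref{sec:method} recalls the learning problem. \Cref{sec:analysis} states the hypotheses and gives the proof. \Cref{sec:results} contains two examples, which the proof does not use.

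\section{Lift \& Learn}\label{sec:method}

This section recalls the setting of~\cite{QKPW20}. \Cref{sec:lifting} describes the lifting, and \Cref{sec:data} describes the data and the least-squares problem. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. Maps defined on vectors, including the Kronecker square $\w\mapsto\w\otimes\w$, act on matrices column by column.

\subsection{Lifting transformations}\label{sec:lifting}

Let $s(x,t)\in\mathcal S\subset\R^{d_s}$ be a strong solution of a nonlinear partial differential equation (PDE) $\partial_t s=f(s)$.

\begin{definition}[\cite{QKPW20}]
A \emph{quadratic lifting} is a differentiable map $\cT:\mathcal S\to\mathcal W\subset\R^{d_w}$, with Jacobian bounded in norm by a constant $c$, such that $w=\cT(s)$ solves a PDE $\partial_t w=a(w)+h(w)$ with $a$ linear and $h$ quadratic. A \emph{reverse lifting} is a map $\cT^\dagger:\mathcal W\to\mathcal S$ with bounded derivative such that $\cT^\dagger\circ\cT$ is the identity.
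\end{definition}

Fix grid points $x_1,\dots,x_n$. Let $\bT$ and $\bT^\dagger$ apply $\cT$ and $\cT^\dagger$ at each grid point, and let $\J$ be the Jacobian of $\bT$. Let $\f$ be a discretization of $f$, and let the matrices $\A$ and $\bH$ discretize $a$ and $h$. A time derivative can then be assigned to a lifted vector $\w\in\mathcal W^n\subset\R^{nd_w}$ in two ways:
\begin{align}
  \Q(\w)=\A\w+\bH(\w\otimes\w),
  \qquad
  \F(\w)=\J\big(\bT^\dagger(\w)\big)\,\f\big(\bT^\dagger(\w)\big).
\end{align}
The field $\Q$ comes from lifting and then discretizing, and $\F$ from discretizing and then lifting. The method evaluates only $\F$.

\subsection{Training data and operator inference}\label{sec:data}

Let $\bar\s(t)\in\R^{nd_s}$ and $\bar\w(t)=\bT(\bar\s(t))$ be the grid values of $s$ and $w$. As in the analysis of~\cite[Section~4.2]{QKPW20}, the columns of the snapshot matrix $\W=[\bar\w_1\ \cdots\ \bar\w_K]$ are values of $\bar\w$, possibly from several solutions. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\W$, let $\Ur$ contain the first $r$ left singular vectors, and put $\Proj=\Ur\Ur^\top$. Subtracting $\Proj\W$ from $\W$ deletes the first $r$ terms of the singular value decomposition, so
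\begin{align}
  \varepsilon^2 := \sum_{i>r}\sigma_i^2=\|\Proj\W-\W\|_F^2 .
  \label{eq:pod}
\end{align}

The method assumes that $\bT^\dagger$ is defined at the projected snapshots, that is, $\Proj\bar\w_k\in\mathcal W^n$ for all $k$. Its reduced state data and time derivative data are
\begin{align}
  \hat\W=\Ur^\top\W,\qquad \hat\W'=\Ur^\top\F(\Proj\W),
  \label{eq:data}
\end{align}
and its training residual is
\begin{align}
  \rho=\min_{\hat\A\in\R^{r\times r},\ \hat\bH\in\R^{r\times r^2}}\
  \frac1K\big\|\hat\A\hat\W+\hat\bH(\hat\W\otimes\hat\W)-\hat\W'\big\|_F^2 .
  \label{eq:rho}
\end{align}

\section{Finite difference analysis}\label{sec:analysis}

\Cref{sec:consistent} records the hypotheses and constants of \cref{eq:original}, and \Cref{sec:theory} proves the bound.

\subsection{Consistent finite difference models}\label{sec:consistent}

Define the truncation errors
\begin{align}
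  \btau_s=\f(\bar\s)-\frac{\mathrm d\bar\s}{\mathrm dt},
  \qquad
  \btau_w=\Q(\bar\w)-\frac{\mathrm d\bar\w}{\mathrm dt}.
\end{align}
Because $s$ and $w$ solve their PDEs, the two time derivatives are the grid values of $f(s)$ and of $a(w)+h(w)$. The order-$p$ consistency hypotheses of~\cite[Section~4.1]{QKPW20} therefore read
\begin{align}
  \|\btau_s(t)\|_\infty\le c_s n^{-p},\qquad
  \|\btau_w(t)\|_\infty\le c_w n^{-p}\qquad\text{for all } t,
  \label{eq:consistent}
\end{align}
with $c_s$ and $c_w$ independent of $n$.

The constants $C_1$ and $C_2$ of \cref{eq:original} are defined in~\cite{QKPW20} by the requirement that, for all $k$,
\begin{equation}
\begin{aligned}
  \|\Q(\Proj\bar\w_k)-\Q(\bar\w_k)\|&\le C_1\|\Proj\bar\w_k-\bar\w_k\|,\\
  \|\F(\Proj\bar\w_k)-\F(\bar\w_k)\|&\le C_2\|\Proj\bar\w_k-\bar\w_k\|.
\end{aligned}
\label{eq:C1C2}
\end{equation}
Such constants exist because there are finitely many $k$ and the left sides vanish when $\Proj\bar\w_k=\bar\w_k$. We prove \cref{eq:original} for every such pair $C_1,C_2\ge0$, so no constant is enlarged.

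\subsection{Theoretical results}\label{sec:theory}

The \emph{lifting defect} is the map $\D=\Q-\F$. It measures the failure of lifting and discretization to commute.

\begin{theorem}\label{thm:main}
Assume \cref{eq:consistent} and put $C_0=c_w\sqrt{d_w}+c\,c_s\sqrt{d_s}$. If $L\ge0$ satisfies $\|\D(\Proj\bar\w_k)-\D(\bar\w_k)\|\le L\|\Proj\bar\w_k-\bar\w_k\|$ for all $k$, then
\begin{align}
  \rho\le\Big(C_0\,n^{\frac12-p}+\frac{L\,\varepsilon}{\sqrt K}\Big)^2 .
  \label{eq:main}
\end{align}
In particular, \cref{eq:original} holds for all $C_1,C_2\ge0$ satisfying \cref{eq:C1C2}.
\end{theorem}

\begin{proof}
We have $\bT^\dagger(\bar\w)=\bar\s$, and $\mathrm d\bar\w/\mathrm dt=\J(\bar\s)\,\mathrm d\bar\s/\mathrm dt$ by the chain rule. Hence
\begin{align}
  \D(\bar\w)=\Q(\bar\w)-\J(\bar\s)\f(\bar\s)=\btau_w-\J(\bar\s)\,\btau_s .
  \label{eq:identity}
\end{align}
The matrix $\J$ acts on each grid point separately by a Jacobian of $\cT$, so $\|\J\|\le c$. Since $\btau_w$ and $\btau_s$ have $nd_w$ and $nd_s$ entries, \cref{eq:consistent} shows that each column of $\D(\W)$ has norm at most $C_0n^{\frac12-p}$.

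The intrusive model $\z\mapsto\Ur^\top\Q(\Ur\z)$ is linear plus quadratic, so it is a candidate in \cref{eq:rho}. By \cref{eq:data}, its residual matrix is $\Ur^\top\D(\Proj\W)$. Using $\|\Ur^\top\|=1$, the triangle inequality, and \cref{eq:pod}, we obtain
\begin{equation}
\begin{aligned}
  \sqrt{K\rho}\le\|\D(\Proj\W)\|_F
  &\le\|\D(\W)\|_F+L\|\Proj\W-\W\|_F\\
  &\le\sqrt K\,C_0\,n^{\frac12-p}+L\varepsilon .
\end{aligned}
\label{eq:chain}
\end{equation}
This is \cref{eq:main}. By \cref{eq:C1C2} we may take $L=C_1+C_2$, and $K\ge1$ then gives \cref{eq:original}.
\end{proof}

The factor $1/\sqrt K$ gives the bound the same scaling as the residual. Repeating every snapshot $m$ times changes neither $\rho$ nor $\varepsilon/\sqrt K$, but it multiplies $\varepsilon$ by $\sqrt m$. We add two observations that go beyond the original statement.

\paragraph{Constants independent of $r$ and $K$}
The work in~\cite{QKPW20} also assumes that $\f$ and $\J$ are Lipschitz. This is needed only to make the constants uniform. Suppose that $\f$, $\J$, and $\bT^\dagger$ have Lipschitz constants $L_f$, $L_J$, and $L_\dagger$; the last exists, for example, when $\mathcal W$ is convex. If $\|\bar\w\|\le R$ and $\|\f(\bar\s)\|\le M$ along the solutions, then for all $r$ and $K$ one may take
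\begin{align}
  C_1=\|\A\|+2R\|\bH\|,\qquad C_2=(cL_f+ML_J)L_\dagger .
\end{align}
Indeed, with $\bv=\Proj\bar\w$ and $\s=\bT^\dagger(\bv)$, we have $\|\bv\|\le R$ and
\begin{align*}
  \Q(\bv)-\Q(\bar\w)&=\A(\bv-\bar\w)+\bH\big(\bv\otimes(\bv-\bar\w)+(\bv-\bar\w)\otimes\bar\w\big),\\
  \F(\bv)-\F(\bar\w)&=\J(\s)\big(\f(\s)-\f(\bar\s)\big)+\big(\J(\s)-\J(\bar\s)\big)\f(\bar\s).
\end{align*}

\paragraph{Computed snapshots}
Suppose that the basis, the data, and $\varepsilon$ are formed from an approximation $\widetilde\W$ of the exact snapshot matrix $\W$. Let $L$ be a Lipschitz constant of $\D$ on a set containing the columns of $\W$ and $\Proj\widetilde\W$. Replacing $\Proj\W$ by $\Proj\widetilde\W$ in the first line of \cref{eq:chain} gives \cref{eq:main} with $\varepsilon+\|\widetilde\W-\W\|_F$ in place of $\varepsilon$.

\section{Results}\label{sec:results}

We apply \Cref{thm:main} to two systems. \Cref{sec:rd} shows the benefit of estimating $\D$ as a whole, and \Cref{sec:sharp} shows that equality can hold in \cref{eq:main}.

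\subsection{Application to a reaction-diffusion equation}\label{sec:rd}

Consider $\partial_t s=\partial_x^2s-s^3$ on the periodic unit interval, with $\mathcal S=(-1,1)$. We use the lifting $\cT(s)=(s,s^2)$ and the lifted equations of~\cite[Section~4.2.3]{QFW22}, with $\mathcal W=(-1,1)^2$ and $\cT^\dagger(u,v)=u$. Let $\Delta$ be the central second difference matrix on a uniform grid with $n$ even, and let $\f(\bu)=\Delta\bu-\bu^3$. With products of vectors taken entrywise,
\begin{align*}
  \Q(\bu,\bv)=\begin{pmatrix}\Delta\bu-\bu\bv\\ 2\bu\,\Delta\bu-2\bv^2\end{pmatrix},
  \qquad
  \F(\bu,\bv)=\begin{pmatrix}\Delta\bu-\bu^3\\ 2\bu\,\Delta\bu-2\bu^4\end{pmatrix}.
\end{align*}
At the origin, both Jacobians have norm $\|\Delta\|=4n^2$, so any Lipschitz constant of $\Q$ or $\F$ on $\mathcal W^n$ is at least $4n^2$. In the defect, the diffusion terms cancel:
\begin{align}
  \D(\bu,\bv)=\begin{pmatrix}\bu^3-\bu\bv\\ 2\bu^4-2\bv^2\end{pmatrix}.
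\end{align}
This map acts on each grid point separately. On the convex set $\mathcal W$, the entries of its $2\times2$ Jacobian are bounded in absolute value by $4$, $1$, $8$, and $4$, so that Jacobian has norm at most $\sqrt{97}$. We may therefore take $L=10$ on every grid. Moreover, $\D$ vanishes when $\bv=\bu^2$, so $\D(\W)=0$, and \cref{eq:chain} gives $\rho\le100\,\varepsilon^2/K$.

\subsection{Application to a system that attains the bound}\label{sec:sharp}

Let $g(y)=(5y^3-17y)/12$, which is odd with $g(1)=-1$ and $g(2)=\frac12$. On $\mathcal S=(-3,3)^2$, consider
\begin{align}
  \partial_t s_1=g(s_2),\qquad \partial_t s_2=0,
\end{align}
with $\cT(s)=(s_1,s_2,g(s_2))$, $\mathcal W=\mathcal S\times\R$, and $\cT^\dagger(w)=(w_1,w_2)$. Take $n=1$, $\f=f$, and $\Q(\w)=(w_3,0,0)$. There is no truncation error, so we may take $C_0=0$, and the defect is $\D(\w)=(w_3-g(w_2),0,0)$.

As snapshots, use the $K=8$ initial states with $s_1\in\{\pm2\}$ and $s_2\in\{\pm1,\pm2\}$. The rows of $\W$ are orthogonal, with squared norms $32$, $20$, and $5$. For $r=2$, the projection sets $w_3$ to zero, so $\varepsilon^2=5$ and $L=1$ is admissible. The rows of $\hat\W'$ are $g(s_2)$ and $0$. Over the eight snapshots, $g(s_2)$ is orthogonal to $s_2$ because $g(1)+2g(2)=0$, and to $s_1$, $s_1^2$, $s_1s_2$, and $s_2^2$ by symmetry. The zero model is therefore optimal, and
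\begin{align}
  \rho=\frac58=\frac{L^2\varepsilon^2}{K}.
\end{align}
For comparison, \cref{eq:original} with its best constants $C_1=1$ and $C_2=0$ gives $\rho\le5$.

\section{Conclusions}

On Lift \& Learn data, the residual of the intrusive reduced model is the projection of the lifting defect, evaluated at the projected snapshots. At the exact snapshots, the chain rule expresses this defect through the two truncation errors. These two facts prove the residual bound of~\cite{QKPW20}, with an explicit truncation constant and a projection term whose coefficient cannot be lowered in general. Like the original theorem, the result concerns the fit to the training data; bounding the error of predicted trajectories would also require stability information about the learned model.

\end{document}
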